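\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbb X}
\newcommand{\bx}{\mathbf x}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}

\title{The Exact Threshold for Large Scale Correlation Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which variables can be discovered, by any method, when $p$ Gaussian variables are screened for correlation using $n\asymp\log p$ samples. Hero and Rajaratnam showed that thresholding the sample correlations breaks down at a critical value $\rho_c$. We prove that $\rho_c$ is the exact information-theoretic threshold, provided that it is compared with an \emph{effective correlation} of each variable. This is an explicit function of the principal minors of the population correlation matrix, and it can be much larger than every pairwise correlation. Up to $o(p)$ exceptions, the variables above the threshold can be found, and every screen that ignores the ordering of the variables selects those below it at the same rate as pure noise. The only assumption on the correlation matrix is that its eigenvalues stay away from zero and infinity. We also show that the optimal estimator of the matrix is asymptotically its block diagonal truncation along an explicit partition. In general the optimal screen uses knowledge of the matrix up to relabeling. For banded, lattice and other approximately block diagonal matrices, a data-driven motif screen attains the same threshold.
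\end{abstract}

\section{Introduction}

Suppose that a large number $p$ of variables has been measured on a small number $n$ of samples, and that one wants to know which variables are correlated with others. The standard method keeps a variable if one of its sample correlations exceeds a threshold. Hero and Rajaratnam \cite{HR} showed that this method has a phase transition. False discoveries take over once the threshold drops below
\begin{equation}\label{rhoc}
\rho_c=\sqrt{1-c_n(p-1)^{-2/(n-4)}},
\end{equation}
where, for independent variables, $c_n\to1$ as $n\to\infty$. They suggested screening for triangles, chains and other motifs as an extension. This raises a basic question. Is the transition a limitation of thresholding or a limitation of the data, and how much can a better screen discover?

We answer the question for every well-conditioned correlation matrix $\Gamma$ in the critical regime $n\asymp\log p$. Each variable has an effective correlation $\rho_i$, lying between its largest pairwise correlation and its multiple correlation with the other variables. Up to $o(p)$ exceptions, a variable can be discovered if $\rho_i$ is above $\rho_c$, and it cannot be told from noise if $\rho_i$ is below $\rho_c$. The negative statement holds separately for each $\Gamma$, even for an experimenter who knows $\Gamma$ up to a relabeling of the variables.

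The same theory determines which correlations can be learned. The variables fall into clusters, given by the partition $\cP$ that minimizes
\[
(p-|\cP|)\log p+\frac n2\log\frac{\prod_{A\in\cP}\det\Gamma_A}{\det\Gamma}.
\]
The correlations within clusters can be recovered, and those between clusters cannot. It follows that thresholding is optimal for Markov trees. For other structures motif screening can need far fewer samples, and we show that it is optimal whenever $\Gamma$ is approximately block diagonal. In the fixed $n$ regime of \cite{HR} we prove a complementary bound in terms of multiple correlations.

The main difficulty is that $\Gamma$ need not split into small independent pieces. It may be dense or supported on an expander, and the likelihoods of two labelings then interact in a complicated way. Our proof avoids computing this interaction. We show that the Bayes prediction of the next sample is nearly Gaussian. We then show that whatever makes this prediction accurate can be decoded into rigid relations among the labels, and we charge $\log p$ units of information for each relation. Two of the tools are the entropy inequality of Ledoux, Nourdin and Peccati \cite{LNP} and the Wasserstein continuity of entropy used by Polyanskiy and Wu \cite{PW}. We also borrow the ideas of revealing a few random labels \cite{Mon} and of decoding the influential coordinates of a smoothed function \cite{KKMO}.

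Later work on correlation screening \cite{HR2,WRH,NRR} gives false positive rates for particular statistics. The closest lower bounds come from matching problems. The threshold for aligning two Gaussian databases \cite{DCK,KN,WWXY} agrees with ours for disjoint correlated pairs. The work nearest to ours is that of Wang and Hu \cite{WH}, who identify shared information as the quantity governing the matching of several separately shuffled views of independent records. In our language, that model has identical independent blocks and reveals the position of each variable within its block. Here there are no views and no independent copies. Sharp thresholds are also known for aligning random graphs \cite{WXY} and for recovering an arbitrary planted subgraph \cite{LPRZ}. Those models have independent noise on each pair, whereas our sample correlation matrix has rank $O(\log p)$. Shared information and its associated clusters are not new; see \cite{CN,Nar,Chan}.

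Section \ref{sec:prelim} gives the model and defines effective correlation. Section \ref{sec:main} states the main results. Section \ref{sec:sparse} treats sparse dependency and fixed $n$, and Section \ref{sec:num} works out examples. All proofs are in the Supplemental Materials.

\section{Preliminaries}\label{sec:prelim}

We observe $n$ independent Gaussian samples with correlation matrix $\Gamma=(\gamma_{ij})$. Projecting out the mean leaves $d=n-1$ independent centered samples. We take the variances to be known and equal to one, so the $d\times p$ data matrix $\X$ has independent $N(0,\Gamma)$ rows. Its columns are $X_i$, the U-scores of \cite{HR} are $U_i=X_i/\|X_i\|$, and the sample correlation matrix is $\mathbf R=(U_i^TU_j)$. Our lower bounds therefore also apply when the variances are unknown. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

Except in Section \ref{sec:fixed}, $\Gamma$ is any sequence of correlation matrices such that, for constants $L$ and $\alpha$, as $p\to\infty$,
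\begin{equation}\label{A}
L^{-1}I\preceq\Gamma\preceq LI,\qquad n/\log p\to\alpha\in(0,\infty).
\end{equation}
In this regime the critical threshold \eqref{rhoc} converges to $\rho_*=\sqrt{1-e^{-2/\alpha}}$.

\medskip\noindent{\bf Equivariant procedures.}
For a permutation $\sigma$, let $\bx_\sigma$ have columns $\bx_{\sigma(1)},\dots,\bx_{\sigma(p)}$, and let $\Gamma_\sigma=(\gamma_{\sigma(i)\sigma(j)})$. A screen outputs a set $\hat S$ that contains $i$ with probability $F_i(\X)\in[0,1]$. It is \emph{equivariant} if $F_i(\bx_\sigma)=F_{\sigma(i)}(\bx)$ for all $\sigma$. Equivariance of a matrix-valued statistic is defined in the same way. Procedures may depend on $\Gamma$. Equivariance only prevents them from reading the answer off the column indices. The performance of any procedure, averaged over orderings of the columns, is that of a randomized equivariant one.

\medskip\noindent{\bf Effective correlation.}
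Let $\Gamma_A$ be the principal submatrix on a set $A$, and let $T(A)=-\frac12\log\det\Gamma_A$. For $|A|\ge2$ the \emph{shared information} of $A$ is
\[
J(A)=\min_{\cB}\frac{T(A)-\sum_{B\in\cB}T(B)}{|\cB|-1},
\]
where $\cB$ ranges over partitions of $A$ into at least two blocks. For $i\ne j$ define
\begin{equation}\label{eff}
J_{ij}=\max_{A\ni i,j}J(A),\qquad
\rho_{ij}=\sqrt{1-e^{-2J_{ij}}},\qquad \rho_i=\max_{j\ne i}\rho_{ij}.
\end{equation}
We call $\rho_{ij}$ and $\rho_i$ effective correlations. The choices $A=\{i,j\}$ and $\cB=\{\{i\},A\setminus\{i\}\}$ give
\[
\max_{j\ne i}|\gamma_{ij}|\le\rho_i\le R_i,
\]
where $R_i=\sqrt{1-1/(\Gamma^{-1})_{ii}}$ is the multiple correlation of variable $i$ with all the others. For a partition $\cP$, we write $\Gamma^{\cP}$ for the matrix obtained by setting to zero the entries of $\Gamma$ between different blocks.

\section{Limits of correlation screening}\label{sec:main}

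Fix $0<\varepsilon<\min(\rho_*,1-\rho_*)$. Call a variable, or an ordered pair of distinct variables, \emph{strong} if its effective correlation is at least $\rho_*+\varepsilon$, and \emph{weak} if it is at most $\rho_*-\varepsilon$.

\subsection{Discovery of variables}

\begin{proposition}\label{p1}
Assume \eqref{A}.
\begin{enumerate}
\item[(a)] There is an equivariant screen such that
\begin{equation}\label{err}
\sum_{i\ \mathrm{strong}}P(i\notin\hat S)+\sum_{i\ \mathrm{weak}}P(i\in\hat S)=o(p).
\end{equation}
\item[(b)] For every equivariant screen there is a number $a=a_p\in[0,1]$ such that
\[
\sum_{i\ \mathrm{weak}}\big|P(i\in\hat S)-a\big|=o(p).
\]
\end{enumerate}
\end{proposition}

A variable that is independent of all the others is weak. If a positive fraction of the variables are of this kind, then $a$ is asymptotically the false positive rate. Part (b) then says that, on the weak variables, every screen has power equal to its false positive rate.

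\subsection{Discovery of correlations}

\begin{proposition}\label{p2}
Assume \eqref{A}.
\begin{enumerate}
\item[(a)] There is an equivariant estimator $M$ such that
\[
E\sum_{(i,j)\ \mathrm{strong}}(M_{ij}-\gamma_{ij})^2+E\sum_{(i,j)\ \mathrm{weak}}M_{ij}^2=o(p).
\]
\item[(b)] With the infimum taken over equivariant estimators,
\[
\sum_{(i,j)\ \mathrm{weak}}\gamma_{ij}^2-o(p)\le\inf_{\hat\Gamma}E\|\hat\Gamma-\Gamma\|^2\le\sum_{i\ne j,\ (i,j)\ \mathrm{not\ strong}}\gamma_{ij}^2+o(p).
\]
\item[(c)] If an equivariant rule names at most $\log p$ partners $j$ for each variable $i$, the expected sum of $\gamma_{ij}^2$ over the named weak pairs is $o(p)$.
\item[(d)] If $\pi$ is an independent uniform permutation, its mutual information with the shuffled data is
\[
I(\pi;\X_\pi)=\min_{\cP}\Big\{(p-|\cP|)\log p+\frac n2\log\frac{\det\Gamma^{\cP}}{\det\Gamma}\Big\}+o(p\log p).
\]
\end{enumerate}
\end{proposition}

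The estimator $M$ is the average of the matrices $\Gamma_\sigma$, weighted by their likelihoods on all but $o(n)$ of the samples. The screen in Prop.~\ref{p1}(a) thresholds the norms of its off-diagonal rows. Both require $\Gamma$ up to relabeling, and we make no claim that they can be computed efficiently. The next section gives a practical alternative under sparsity.

\section{Correlation screening with sparse dependency}\label{sec:sparse}

\subsection{Motif screening}

Define $\rho_i^{(K)}$ by allowing only sets with $|A|\le K$ in \eqref{eff}. Let $\hat\rho_i^{(K)}$ be the same quantity computed from $\mathbf R$ in place of $\Gamma$. For fixed $K$ this takes polynomial time. For $K=2$ it is the largest absolute sample correlation of variable $i$, the statistic of \cite{HR}.

Call $\Gamma$ \emph{approximately block diagonal} if for each $\eta>0$ there is a $K$ such that, for large $p$, $\|\Gamma-\Gamma^{\cB}\|^2\le\eta p$ for some partition $\cB$ with blocks of size at most $K$. The partition need not be known. Examples are matrices of bounded bandwidth and the restrictions to growing cubes of a stationary lattice field with square summable correlations.

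\begin{proposition}\label{p3}
Assume \eqref{A}.
\begin{enumerate}
\item[(a)] For fixed $K\ge2$ and $\beta>0$, with probability tending to one uniformly in $i$,
\[
\rho_i^{(K)}-\beta\le\hat\rho_i^{(K)}\le\max(\rho_i^{(K)},\rho_*)+\beta.
\]
\item[(b)] Let $\Gamma$ be approximately block diagonal, and let $\mathcal E_K$ be the left side of \eqref{err} for $\hat S=\{i:\hat\rho_i^{(K)}>\rho_*+\varepsilon/2\}$. Then $\lim_{K\to\infty}\limsup_{p\to\infty}\mathcal E_K/p=0$.
\end{enumerate}
\end{proposition}

\subsection{Fixed sample size}\label{sec:fixed}

For fixed $n$ the relevant correlations approach one and \eqref{A} fails. The next bound covers this case. It also remains informative when only $q\ll p$ variables are correlated, as in the $q$-sparse model of \cite{HR}.

\begin{proposition}\label{p4}
Fix $n\ge3$. Let $S$ be the set of variables that are correlated with some other variable, and let $q=|S|\ge1$. Suppose that $\max_iR_i\le R$ and
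$p(1-R^2)^{(n-2)/2}/\lambda_{\max}(\Gamma)\to\infty$. Then every equivariant screen based on the U-scores satisfies
\[
E|\hat S\cap S|=\frac qp\,E|\hat S|+o\big(q+E|\hat S|\big).
\]
\end{proposition}

The leading term is the yield of a random guess. The scale of $R$ cannot be improved. Indeed, suppose that half of the variables form independent pairs with correlation $R$ and that $p(1-R^2)^{(n-2)/2}\to0$. Choose a threshold $\rho$ with $1-R^2\ll1-\rho^2\ll p^{-2/(n-2)}$. A true pair exceeds it with probability tending to one, while an independent variable is selected with probability $O(p(1-\rho^2)^{(n-2)/2})\to0$.

\section{Numerical examples}\label{sec:num}

{\bf Markov trees.} Suppose that the variables form a Gaussian Markov forest. Partition any $A\ni i$ into $\{i\}$ and its intersections with the components left by deleting $i$. These parts are conditionally independent given variable $i$, so $J(A)\le\max_jT(\{i,j\})$. Hence $\rho_i=\max_j|\gamma_{ij}|$, and the screen of \cite{HR} attains the optimal threshold.

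\medskip\noindent{\bf Equicorrelated blocks.} For independent blocks of size $b$ with common correlation $\gamma>0$, the ratio $T(A)/(|A|-1)$ increases with $|A|$ within a block. This gives
\[
1-\rho_i^2=(1-\gamma)\big(1+(b-1)\gamma\big)^{1/(b-1)}.
\]
The table lists the resulting critical values of $n/\log p$. Pairwise thresholding above $\rho_*$ needs the value in the first column, whatever $b$ is.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
 &$b=2$&$b=3$&$b=5$&$b=10$&$b=50$\\\hline
$\gamma=0.1$&199&141&94&59&29\\\hline
$\gamma=0.3$&21.2&16.4&12.5&9.5&6.7\\\hline
$\gamma=0.5$&7.0&5.8&4.8&4.0&3.2\\\hline
\end{tabular}
\end{center}

\noindent{\bf Dense dependency.} Let $b\asymp p$ variables have correlation matrix $I+\theta C/\sqrt{b-1}$, where $C$ is a symmetric Paley conference matrix and $0<\theta<1$. Let the other variables be independent. The eigenvalues of the block are $1\pm\theta$ with equal multiplicities, and its principal minors are invariant under a doubly transitive group. So the optimal partition in Lemma \ref{l1} below either keeps the block whole or splits it into singletons, and $1-\rho_i^2\to\sqrt{1-\theta^2}$ on the block. These variables can be discovered from $O(\log p)$ samples although all pairwise correlations are $O(p^{-1/2})$.

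\section{Conclusions}

The critical threshold of Hero and Rajaratnam is a limit for all screening methods once pairwise correlation is replaced by effective correlation. We have proved this for every well-conditioned Gaussian model with $n\asymp\log p$, up to $o(p)$ exceptional variables. Three problems remain open: exact recovery of every variable, the exact threshold of an individual matrix at fixed $n$, and the price of not knowing $\Gamma$ outside the approximately block diagonal class.

\appendix
\section*{Supplemental Materials}
\section{Proofs of Propositions}

\subsection{Definitions and fundamental lemmas}

Write $\ell=\log p$ and assume that $p$ is large. Constants $C$ do not depend on $p$, on $\Gamma$ or on the procedure, and error terms are uniform in the same sense. We write $H$ for entropy, $h$ for differential entropy and $D$ for Kullback--Leibler divergence. For covariance matrices,
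\[
D(\Sigma,\Sigma')=\tfrac12\big[\tr(\Sigma'^{-1}\Sigma)-p+\log\det\Sigma'-\log\det\Sigma\big].
\]
This is within constant factors of $\|\Sigma-\Sigma'\|^2$ when both spectra lie in $[L^{-1},L]$.

Let $\cB$ partition $A$, and put $\Delta=\Gamma_A-\Gamma_A^{\cB}$ and $\Sigma_s=\Gamma_A^{\cB}+s\Delta$. Since $\tr(\Sigma_0^{-1}\Delta)=0$, Taylor's formula gives
\begin{equation}\label{taylor}
T(A)-\sum_{B\in\cB}T(B)=\frac12\int_0^1(1-s)\tr\big[(\Sigma_s^{-1}\Delta)^2\big]ds
\in\Big[\frac{\|\Delta\|^2}{4L^2},\frac{L^2\|\Delta\|^2}4\Big].
\end{equation}
The left side is the divergence between the joint law of the blocks and the product of their laws. By data processing, it cannot increase when the blocks are replaced by subsets. Define
\[
c(\cP)=D(\Gamma,\Gamma^{\cP}),\qquad\Psi_t(\cP)=p-|\cP|+t\,c(\cP),\qquad\Psi_t=\min_{\cP}\Psi_t(\cP),
\]
and let $\cP_t$ be a minimizer with the fewest blocks. The first assertion of the next lemma is known \cite{Nar,Chan}.

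\begin{lemma}\label{l1}
Distinct $i,j$ share a block of $\cP_t$ if and only if $tJ_{ij}\ge1$. Fix $0<t_-<t<t_+$. If $\Psi_t(\cQ)\le\Psi_t+s$, then each of the following is at most $Cs$:
\begin{enumerate}
\item[(i)] the sum of $\gamma_{ij}^2$ over pairs joined by $\cP_{t_-}$ and separated by $\cQ$;
\item[(ii)] the number of singletons of $\cQ$ that are not singletons of $\cP_{t_-}$;
\item[(iii)] the sum of $\gamma_{ij}^2$ over pairs joined by $\cQ$ and separated by $\cP_{t_+}$;
\item[(iv)] the number of singletons of $\cP_{t_+}$ that are not singletons of $\cQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Splitting a nonsingleton block $A$ of $\cP_t$ cannot lower the cost, so $tJ(A)\ge1$. By \eqref{taylor}, this implies
\begin{equation}\label{row}
\sum_{j\in A\setminus\{i\}}\gamma_{ij}^2\ge\frac2{L^2t},\qquad i\in A.
\end{equation}
Conversely, if a set $A$ meets $r\ge2$ blocks of any partition, merging these blocks lowers $c$ by at least $(r-1)J(A)$. Hence a set with $tJ(A)\ge1$ lies in one block of $\cP_t$.

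Form $\cQ'$ from $\cQ$ by taking the blocks of $\cP_{t_-}$ in turn and merging all current blocks that meet it. By the merging bound, $u=c(\cQ)-c(\cQ')\ge(|\cQ|-|\cQ'|)/t_-$. Thus $\Psi_t(\cQ')\le\Psi_t(\cQ)-(t-t_-)u$, and $u\le Cs$. Now \eqref{taylor} gives (i), and \eqref{row} gives (ii).

Let $\cQ''$ be the common refinement of $\cQ$ and $\cP_{t_+}$, and put $v=|\cQ''|-|\cQ|$. Merging any $r$ blocks of $\cP_{t_+}$ lowers $c$ by at most $(r-1)/t_+$. Data processing within each block of $\cQ$ then gives $c(\cQ'')-c(\cQ)\le v/t_+$. Thus $\Psi_t(\cQ'')\le\Psi_t(\cQ)-(1-t/t_+)v$, and $v\le Cs$. This gives (iii) by \eqref{taylor}. The count in (iv) is at most $2v$.
\end{proof}

From now on fix $t_-<\alpha<t_+$ so that strong pairs are joined by $\cP_{t_-}$ and weak pairs are separated by $\cP_{t_+}$. Weak variables are then singletons of $\cP_{t_+}$.

\medskip\noindent{\bf The shuffled model.}
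Let $\pi$ be a uniform permutation, so that \emph{position} $x$ carries \emph{label} $\pi(x)$. We identify a partition of the positions with its image under $\pi$. Put $G=\Gamma_\pi$. Given $\pi$, let $Y_1,Y_2,\dots$ be independent $N(0,G)$ rows, and set
\[
Y^k=(Y_1,\dots,Y_k),\quad I_k=I(\pi;Y^k),\quad\iota_k=I_{k+1}-I_k,\quad M_k=E[G\mid Y^k].
\]
The increments $\iota_k$ are nonnegative and nonincreasing, and $\iota_0\le D(\Gamma,I)\le Cp$. The spectrum of $M_k$ lies in $[L^{-1},L]$. With $m=\lceil\ell^{4/5}\rceil$, call $k$ \emph{good} if
\begin{equation}\label{good}
E\,D(G,M_k)\le\iota_{k+m}+p\,\ell^{-1/20}.
\end{equation}

\begin{lemma}\label{l2}
Any $\lceil\ell^{9/10}\rceil$ consecutive nonnegative integers include a good one.
\end{lemma}

\begin{proof}
We use the following inequality \cite[Thm.~2.2]{LNP}. Let a centered vector $V$ have a smooth density and a Stein kernel $\tau$, meaning that $E[V\phi(V)]=E[\tau(V)\nabla\phi(V)]$ for smooth test functions $\phi$. Put $S^2=E\|\tau(V)-I\|^2$, and let $\mathcal I$ be the Fisher information of $V$ relative to $N(0,I)$. Then the divergence of the law of $V$ from $N(0,I)$ is at most $\frac12S^2\log(1+\mathcal I/S^2)$, and hence at most $S\sqrt{\mathcal I}$.

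Apply this conditionally on $Y^k$ to $V=M_k^{-1/2}Y_{k+1}$. Its law is a finite mixture of centered Gaussians with covariance spectra in $[L^{-2},L^2]$, so $\mathcal I\le Cp$ by convexity. Gaussian integration by parts given $\pi$ shows that $M_k^{-1/2}M_{k+1}M_k^{-1/2}$ is a Stein kernel. Therefore the mean divergence $e_k$ of the conditional law of $Y_{k+1}$ from $N(0,M_k)$ satisfies
\[
e_k^2\le Cp\,E\|M_{k+1}-M_k\|^2 .
\]
Since $M_k$ is a martingale with $\|M_k\|^2\le L^2p$, we get $\sum_ke_k^2\le Cp^2$. Also $E\,D(G,M_k)=\iota_k+e_k$. Over $w$ consecutive integers, the average of $e_k+\iota_k-\iota_{k+m}$ is thus at most $Cp(w^{-1/2}+m/w)$. For $w=\lceil\ell^{9/10}\rceil$ this is $O(p\ell^{-1/10})$.
\end{proof}

Concavity alone gives $I_k\ge k\iota_k$. The next lemma adds to this bound the entropy of anything about $\pi$ that can be decoded from the data with the help of a short message.

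\begin{lemma}\label{l3}
Let $k\le C\ell$, and let $W$ be a function of $(\pi,Y^k)$ with at most $\exp(Cp\sqrt\ell)$ values. Suppose that $Z$ is a function of $(\pi,W)$ and also a function of $(Y^k,W)$. Then
\[
I_k\ge\log p!-H(\pi\mid W,Z)+k\iota_{k+m}-Cp\,\ell^{19/20}.
\]
\end{lemma}

\begin{proof}
Put $V=(W,Z)$. Given $(\pi,W)$, draw fresh independent $N(0,G)$ rows $\tilde Y_1,\tilde Y_2,\dots$. Set $a_j=h(\tilde Y^j\mid V)$ and $b_j=h(Y^j\mid V)$. By exchangeability $a_j$ is concave in $j$, and $a_0=0$. We first show that
\begin{equation}\label{ab}
|a_j-b_j|\le Cp\,\ell^{3/4},\qquad j\le k+m.
\end{equation}
Given $(\pi,W)$, the divergence of the law of $Y^j$ from that of $\tilde Y^j$ has mean $I(Y^j;W\mid\pi)\le H(W)$. Let $q_V$ be the density of $\tilde Y^j$ given $V$. As $V$ is a function of $(\pi,W)$, convexity gives
\[
0\le-E\log q_V(Y^j)-b_j\le H(W).
\]
Talagrand's inequality \cite{Tal} bounds the squared $2$-Wasserstein distance to a Gaussian law with covariance at most $LI$ by $2L$ times the divergence. So we can couple $Y^j$ and $\tilde Y^j$, given $(\pi,W)$, with $E\|Y^j-\tilde Y^j\|^2\le2LH(W)$. The density $q_V$ is a mixture of centered Gaussians with precision at most $LI$, so $\|\nabla\log q_V(\bx)\|\le L\|\bx\|$. Both samples have mean squared norm $pj$. By the Cauchy--Schwarz inequality,
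\[
|E\log q_V(Y^j)-E\log q_V(\tilde Y^j)|\le C\sqrt{pjH(W)},
\]
and \eqref{ab} follows.

Let $h_0=h(Y_1\mid\pi)$. As $V$ is also a function of $(Y^k,W)$,
\[
b_{k+m}-b_k=h(Y_{k+1},\dots,Y_{k+m}\mid Y^k,W)\ge m(h_0+\iota_{k+m})-H(W).
\]
Concavity gives $a_k\ge(k/m)(a_{k+m}-a_k)$. Using \eqref{ab} and $k/m\le C\ell^{1/5}$, we obtain
\[
I(\pi;Y^k\mid V)\ge b_k-kh_0\ge k\iota_{k+m}-Cp\,\ell^{19/20}.
\]
Finally, $\log p!-I_k=H(\pi\mid Y^k)\le H(W)+H(\pi\mid Y^k,V)$, and the last term equals $H(\pi\mid V)-I(\pi;Y^k\mid V)$.
\end{proof}

The following decoding lemma is deterministic. We write $\cQ(x)$ for the block containing $x$.

\begin{lemma}\label{l4}
Given $\pi$ and two $p\times p$ matrices $\Theta^1,\Theta^2$ with rows of norm at most $\ell$, one can construct a message $W$ from a fixed set of size $\exp(Cp\sqrt\ell)$, an object $Z$, and a partition $\cQ$ of the positions with a distinguished, possibly empty, block $B$, with these properties.
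\begin{enumerate}
\item[(i)] $Z$ can be computed from $(\Theta^1,\Theta^2,W)$ and also from $(\pi,W)$. The pair $(W,Z)$ determines $\cQ$ and is consistent with at most $p^{|\cQ|}$ permutations.
\item[(ii)] If $|\Theta^r_{xy}G_{xy}|\ge\ell^{-4}$ for $r=1$ or $2$, then $x$ and $y$ share a block.
\item[(iii)] For all but $p/\sqrt\ell$ of the positions $x\notin B$, and for $r=1,2$,
\begin{equation}\label{quiet}
\Big|\sum_{y\in B}\Theta^r_{xy}G_{xy}\Big|\le\ell^{-1/2},\qquad
\Big|\sum_{y\notin B\cup\cQ(x)}\Theta^r_{xy}G_{xy}\Big|\le\ell^{-1/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Large entries.} Join distinct positions that satisfy the condition in (ii), and choose a spanning forest of this graph. Assign each forest edge to an endpoint $x$ and an index $r$ for which the condition holds. The other endpoint $y$ belongs to $\{y:|\Theta^r_{xy}|\ge\ell^{-4}\}$, a set of size at most $\ell^{10}$. Also $\pi(y)\in\mathcal N(\pi(x))$ and $\pi(x)\in\mathcal N(\pi(y))$, where $\mathcal N(i)=\{j:|\gamma_{ij}|\ge\ell^{-5}\}$ has size at most $L\ell^{10}$.

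The message records how many edges are assigned to each position. For each edge it records $r$ and the three ranks in these sets. This takes $O(p\log\ell)$ bits. The forest can now be recovered either from the matrices or from $\pi$. Once it is known, one label in a component determines all the labels in that component.

\emph{Small entries.} Start with $B=\emptyset$. At every stage $B$ is a union of components with known labels, and $\cQ$ consists of $B$ and the remaining components. Call $x\notin B$ active if it violates \eqref{quiet}. Stop if at most $p/\sqrt\ell$ positions are active.

Otherwise, for each active $x$ choose a violating matrix $\Theta$ and the corresponding range of summation $N_x$. Let $\Lambda$ contain each position independently with probability $1/\ell$, and define a vector indexed by labels,
\[
v_x(i)=\ell\sum_{y\in N_x\cap\Lambda}\Theta_{xy}\,\gamma_{i\pi(y)}.
\]
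For every $\Lambda$ we have $\|v_x\|\le L\ell^2$. So the list $\{i:|v_x(i)|>\frac12\ell^{-1/2}\}$ has at most $4L^2\ell^5$ members. The mean of $v_x(\pi(x))$ exceeds $\ell^{-1/2}$ in absolute value. Since $N_x$ avoids the component of $x$, its variance is at most
\[
\ell\sum_{y\in N_x}(\Theta_{xy}G_{xy})^2\le\ell^{-3}\sum_y|\Theta_{xy}G_{xy}|\le\sqrt L\,\ell^{-2}.
\]
Thus the list contains $\pi(x)$ with probability $1-O(1/\ell)$. We can therefore fix a set $\Lambda$ with $|\Lambda|\le2p/\ell$ for which at least half of the active positions succeed.

Record $\Lambda$, its labels, the successful positions and their choices of matrix and range. This takes $O(p)$ bits. Record also the rank of $\pi(x)$ in the list of each successful $x$. Add the components of these positions to $B$ and repeat. There are at most $2\sqrt\ell$ rounds, and each position succeeds at most once. With a final record of the set $B$, the message has $O(p\sqrt\ell)$ bits.

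Let $Z$ consist of the forest and the restriction of $\pi$ to $B$. It can be computed in both of the required ways. Given $(W,Z)$, the permutation is fixed by one label for each component outside $B$. This proves (i), and (ii) and (iii) hold by construction.
\end{proof}

\begin{lemma}\label{l5}
Let $k$ be good, with $k/\ell\to\alpha$. Let $W_0$ be a function of $(\pi,Y^k)$ with at most $\exp(p\sqrt\ell)$ values. Let $\Theta$ be a matrix computed from $(Y^k,W_0)$ with rows of norm at most $\ell$. Let $\cQ$ be the partition given by Lemma \ref{l4} for $M_k^{-1}$ and $\Theta$. Then
\begin{equation}\label{fund}
I_k=\ell\,\Psi_\alpha+o(p\ell),\qquad E\Psi_\alpha(\cQ)\le\Psi_\alpha+o(p),\qquad E\|M_k-G^{\cQ}\|^2=o(p).
\end{equation}
Moreover, for each fixed $\beta>0$,
\begin{equation}\label{nodecode}
E\,\#\Big\{x:\ \pi(x)\text{ is weak and }\Big|\sum_{y\ne x}\Theta_{xy}G_{xy}\Big|>\beta\Big\}=o(p).
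\end{equation}
\end{lemma}

\begin{proof}
We bound $I_k$ from above by a covering argument as in \cite{YB}. Fix a large integer $b$. Obtain $\tilde G$ from $G^{\cP_\alpha}$ by rounding the entries in blocks of size at most $b$ to multiples of $b^{-2}$. The change has operator norm at most $1/b$, so $D(G,\tilde G)\le c(\cP_\alpha)+Cp/b$. To describe $\tilde G$, give the labels of all positions in the larger blocks. In each smaller block, let every position but the first name the first, and give the rounded entries. Hence $H(\tilde G)\le(p-|\cP_\alpha|+p/b)\ell+O_b(p)$. Since $I_k\le H(\tilde G)+kE\,D(G,\tilde G)$ and $b$ is arbitrary,
\begin{equation}\label{upper}
I_k\le\ell\,\Psi_\alpha+o(p\ell).
\end{equation}

For the lower bound, append $W_0$ to the message of Lemma \ref{l4} and apply Lemma \ref{l3}. Since $H(\pi\mid W,Z)\le\ell E|\cQ|$, inequality \eqref{good} gives
\[
I_k\ge\ell\,E(p-|\cQ|)+kE\,D(G,M_k)-o(p\ell).
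\]
We have the identity
\[
D(G,M_k)=c(\cQ)+D(G^{\cQ},M_k)+\tfrac12\tr\big[M_k^{-1}(G-G^{\cQ})\big].
\]
By symmetry, the trace equals
\[
\sum_{x\notin B}\Big(2\sum_{y\in B}+\sum_{y\notin B\cup\cQ(x)}\Big)(M_k^{-1})_{xy}G_{xy}.
\]
Each $x$ contributes $O(1)$, because both matrices have rows of bounded norm. By \eqref{quiet}, the total is $O(p/\sqrt\ell)$. Therefore
\[
I_k/\ell\ge E\Psi_\alpha(\cQ)+\alpha E\,D(G^{\cQ},M_k)-o(p).
\]
Comparison with \eqref{upper} proves all three statements in \eqref{fund}.

By Lemma \ref{l1}(iv), in expectation all but $o(p)$ of the positions with weak labels are singletons of $\cQ$. At most one singleton is the block $B$. By \eqref{quiet}, all but $p/\sqrt\ell$ of the others satisfy $|\sum_{y\ne x}\Theta_{xy}G_{xy}|\le2\ell^{-1/2}$. This proves \eqref{nodecode}.
\end{proof}

\subsection{Proof of Prop.~\ref{p2}}

Use Lemma \ref{l2} to choose a good $k\le d$ with $k/\ell\to\alpha$. The posterior mean $M_k$ is an equivariant function of the first $k$ rows. Let $M$ be this function applied to $\X$. By equivariance, its losses have the same distribution as in the shuffled model. Part (a) and the upper bound in (b) follow from \eqref{fund}, with $\Theta=0$, and Lemma \ref{l1}(i),(iii). Part (d) follows because $|I_d-I_k|\le Cp|d-k|$.

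Now choose a good $k\ge d$ with $k/\ell\to\alpha$. The risk of an equivariant estimator equals its Bayes risk in the shuffled model. It is therefore at least $E\|G-M_k\|^2=E\|G-G^{\cQ}\|^2+o(p)$. Lemma \ref{l1}(iii) gives the lower bound in (b).

For (c), condition on any external randomization and let $\Theta$ be the indicator matrix of the named pairs. By Lemma \ref{l4}(ii), the named pairs separated by $\cQ$ contribute at most $p\ell\cdot\ell^{-8}$. The weak pairs joined by $\cQ$ contribute $o(p)$ in expectation, by \eqref{fund} and Lemma \ref{l1}(iii). \qed

\subsection{Proof of Prop.~\ref{p1}}

For (a), select $i$ when $\sum_{j\ne i}M_{ij}^2>1/(L^2\alpha)$. The preceding proof shows that $M$ has expected squared error $o(p)$ on the pairs joined by $\cP_{t_-}$, and expected squared norm $o(p)$ on the pairs separated by $\cP_{t_+}$. By \eqref{row}, each missed strong variable contributes at least a positive constant to the first quantity. Each selected weak variable does so to the second. This proves (a).

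Part (b) concerns one bit per variable, which is below the accuracy of \eqref{fund}. We bridge this gap by showing that a screen which does better than chance can be turned into a decoder. Let $\X^{(j)}$ be $\X$ with column $j$ replaced by an independent $N(0,I_d)$ vector.

\begin{lemma}\label{l6}
Let $g_1,\dots,g_p:\mathbb R^{d\times p}\to[0,1]$ satisfy $g_j(\bx_\sigma)=g_{\sigma(j)}(\bx)$ for all $\sigma$ fixing some index $i_0$. Then, uniformly over such families and indices,
\[
\sum_{j\ \mathrm{weak}}\big|Eg_j(\X)-Eg_j(\X^{(j)})\big|=o(p).
\]
\end{lemma}

\begin{proof}
Fix $\beta>0$, and call a weak $j$ sensitive if its term exceeds $2\beta$. It suffices to show that $o(p)$ indices are sensitive.

\emph{Removing noise.} For a small constant $\kappa>0$, put $\Gamma''=(\Gamma-2\kappa I)/(1-2\kappa)$ and write
\[
\X=\X'+\sqrt\kappa\,\mathbb Z,\qquad\X'=\sqrt{1-2\kappa}\,\X''+\sqrt\kappa\,\mathbb Z'.
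\]
Here $\X''$ has $N(0,\Gamma'')$ rows, and $\mathbb Z,\mathbb Z'$ are independent standard Gaussian matrices. In \eqref{taylor} we have $(\Sigma_s-2\kappa I)^{-1}\preceq(1-2\kappa L)^{-1}\Sigma_s^{-1}$. Passing to $\Gamma''$ therefore multiplies each $J(A)$ by at most $(1-2\kappa L)^{-2}$. Choose $\kappa$ so that $\Gamma''$ satisfies \eqref{A} with $2L$, and every weak variable remains weak for $\Gamma''$ with margin $\varepsilon/2$.

\emph{Interpolation.} Put $\tilde g_j(\bx)=Eg_j(\bx+\sqrt\kappa\,\mathbb Z)$. Bessel's inequality for the Hermite polynomials of degree two gives $\|\nabla^2\tilde g_j\|\le\sqrt2/\kappa$. Let $\bx^{j,s}$ be $\bx$ with column $j$ replaced by $s\bx_j+\sqrt{1-s^2}\,\zeta$, where $\zeta\sim N(0,(1-\kappa)I_d)$. Define $\Omega_{jj}=0$ and, for $l\ne j$,
\[
\Omega_{jl}(\bx)=\int_0^1E_\zeta\sum_{r=1}^d\frac{\partial^2\tilde g_j}{\partial x_{rj}\,\partial x_{rl}}(\bx^{j,s})\,ds.
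\]
The rows of $\Omega$ have norm at most $C\sqrt d\le\ell$, and $\Omega$ is equivariant under permutations fixing $i_0$. In $(\X')^{j,s}$ the covariance of variables $j$ and $l\neq j$ is $s\gamma_{jl}$, and no other covariance depends on $s$. Gaussian interpolation gives
\[
Eg_j(\X)-Eg_j(\X^{(j)})=E\xi_j(\X'),\qquad\xi_j(\bx)=\sum_{l\ne j}\gamma_{jl}\Omega_{jl}(\bx).
\]
As $|\xi_j|\le C\sqrt d$, every sensitive $j$ satisfies $P(|\xi_j(\X')|>\beta)\ge1/\ell$.

\emph{Amplification.} For a sensitive $j$, let $\varphi_j=P(|\xi_j(\X')|>\beta\mid\X'')$, and let $\Phi$ be the normal distribution function. Unless $\varphi_j\equiv1$, the Neyman--Pearson lemma shows that $\Phi^{-1}(\varphi_j)$ is a $C$-Lipschitz function of the standard Gaussian matrix underlying $\X''$. Let $\mu$ be its median. By Gaussian isoperimetry it is stochastically dominated by $N(\mu,C^2)$, so
\[
1/\ell\le E\varphi_j\le\Phi\big(\mu/\sqrt{1+C^2}\big).
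\]
In either case, $\varphi_j\ge\ell^{-C'}$ with probability at least $1/2$. Form $\X'_1,\dots,\X'_N$ from the same $\X''$, using $N=\lceil\ell^{C'}\rceil$ independent copies of $\mathbb Z'$. With probability at least $1/4$, some $r\le N$ has $|\xi_j(\X'_r)|>\beta$.

\emph{Decoding.} Pass to the shuffled model for $\Gamma''$, at a good $k\ge d$ with $k/\ell\to\alpha$. The shuffled copies of $\mathbb Z'$ are independent of $(\pi,Y^k)$, and we condition on them. Let $W_0$ record $\pi^{-1}(i_0)$ and, for each position $x$, an index $r(x)$ maximizing $|\xi_{\pi(x)}(\X'_r)|$. It has at most $pN^p\le\exp(p\sqrt\ell)$ values.

Swapping columns $i_0$ and $\pi^{-1}(i_0)$ turns the shuffle into one that fixes $i_0$. By equivariance, the matrix $\Theta_{xy}=\Omega_{\pi(x)\pi(y)}(\X'_{r(x)})$ can therefore be computed from the shuffled data and $W_0$. For this matrix and $\Gamma''$, the sum in \eqref{nodecode} equals $\xi_{\pi(x)}(\X'_{r(x)})/(1-2\kappa)$. After averaging over the noise, each sensitive label contributes at least $1/4$ to the left side of \eqref{nodecode}. So there are $o(p)$ sensitive labels.
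\end{proof}

To prove (b), set $a_i=EF_i(\X^{(i)})$. Lemma \ref{l6} gives $\sum_{i\ \mathrm{weak}}|P(i\in\hat S)-a_i|=o(p)$. Let $a_{ij}$ be the mean of $F_i$ when columns $i$ and $j$ are both replaced independently. Equivariance gives $a_{ij}=a_{ji}$. For each $i$, apply Lemma \ref{l6} with $i_0=i$ and with every $g_j$ equal to $\bx\mapsto EF_i(\bx^{(i)})$. This gives $\sum_{j\ \mathrm{weak}}|a_i-a_{ij}|=o(p)$, uniformly in $i$. Hence $\sum_{i,j\ \mathrm{weak}}|a_i-a_j|=o(p^2)$. If there are $w\ge1$ weak variables, some weak $j$ satisfies
\[
\sum_{i\ \mathrm{weak}}|a_i-a_j|\le\min\{w,\,o(p^2)/w\}=o(p).
\]
Take $a=a_j$. \qed

\subsection{Proof of Prop.~\ref{p3}}

Write $\hat J$ for shared information computed from $\mathbf R$. For a deterministic set $A$ with $|A|\le K$, we have $\hat J(A)-J(A)\to0$ in probability, uniformly in the choice of $A$. This gives the lower bound in (a).

For the upper bound, fix a small $\eta>0$ and join $j$ and $l$ when $|\gamma_{jl}|>\eta$. This graph has degrees at most $L/\eta^2$. Boundedly many connected sets of size at most $K$ contain $i$, and they are covered by the preceding convergence. At most $C_\eta p^{r-1}$ sets $A\ni i$ of size at most $K$ have $r\ge2$ components. If $\cB$ is the partition of such a set into its components, then
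\[
(r-1)\hat J(A)\le V,\qquad V=\frac12\log\frac{\prod_{B\in\cB}\det\mathbf R_B}{\det\mathbf R_A}.
\]
When the blocks are independent, $e^{-2V}$ is distributed as a product of at most $K$ independent $\mathrm{Beta}((d-u)/2,v/2)$ variables with $1\le u,v\le K$ \cite[Sec.~9.3]{And}. Thus $Ee^{\theta dV}$ is bounded as $d\to\infty$, for each fixed $\theta<1$. The actual density of a row on $A$ is at most $e^{C\eta}$ times the $N(0,(1+KL\eta)\Gamma_A^{\cB})$ density. Hence, for $\delta>0$,
\[
P\big(\alpha\hat J(A)>1+\delta\big)\le p^{\,C\eta-\theta(1+\delta)(r-1)+o(1)}.
\]
Take $\theta$ near one and $\eta$ small. A union bound completes the proof of (a).

For (b), let $t_-<t$ be the values of $-2/\log(1-\rho^2)$ at $\rho=\rho_*+\varepsilon$ and $\rho=\rho_*+3\varepsilon/4$. Let $\cB$ have blocks of size at most $K$ and satisfy $\|\Gamma-\Gamma^{\cB}\|^2\le\eta p$. Let $\cQ$ minimize $\Psi_t$ among refinements of $\cB$. Comparing it with the common refinement of $\cB$ and $\cP_t$, and using \eqref{taylor}, gives $\Psi_t(\cQ)\le\Psi_t+C\eta p$. By Lemma \ref{l1}(ii), all but $C\eta p$ strong variables lie in nonsingleton blocks $A$ of $\cQ$. These blocks have $|A|\le K$ and $tJ(A)\ge1$, so their members have $\rho_i^{(K)}\ge\rho_*+3\varepsilon/4$. Part (a) now gives $\limsup\mathcal E_K/p\le C\eta$, with $C$ independent of $K$. \qed

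\subsection{Proof of Prop.~\ref{p4}}

Constants may now depend on $n$, and we may assume that $R\ge1/2$. Put
\[
\lambda=\lambda_{\max}(\Gamma),\quad\tau=(1-R^2)^{-(n-2)/2},\quad\theta=q/p,\quad\omega=\sqrt{\lambda\tau/p}\to0.
\]
Densities and integrals on the sphere refer to the uniform probability measure.

Reveal the labels and their columns one at a time in uniform random order. At a given step, let $A$ be the set of the $r$ unrevealed labels, and let $g_i$ be the conditional density of $U_i$, $i\in A$. The next U-score has density $f=r^{-1}\sum_{i\in A}g_i$, and $g_i=1$ for $i\notin S$.

Condition on the order. Add independent Gaussian noise to the conditional mean of each $X_i$ to raise its variance per coordinate to $R^2$, and call the result $R\xi_i$. The $\xi_i$ are standard Gaussian vectors whose correlation matrix has operator norm at most $5\lambda$. Moreover, $g_i$ is the conditional expectation of $g(\xi_i,\cdot)$, where $g(\xi,\cdot)$ is the density of the direction of $N(R\xi,(1-R^2)I_d)$. Polar integration gives $g(\xi,\cdot)\le C\tau(1+\|\xi\|)^{d-1}$, so $E\int g^{3/2}\le C\sqrt\tau$.

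The map $(\phi_i)\mapsto\sum_i(\phi_i(\xi_i)-E\phi_i(\xi_i))$ has norm at most $2$ from $\ell^1(L^1)$ to $L^1$. It has norm at most $\sqrt{5\lambda}$ from $\ell^2(L^2)$ to $L^2$, by Hermite expansion, since entrywise powers do not increase the operator norm of a correlation matrix. Apply Riesz--Thorin interpolation and Jensen's inequality, and average over the order, to get
\begin{equation}\label{soft}
E\int|f-1|^{3/2}\le C\theta\sqrt{\lambda\tau/r}.
\end{equation}
The sum of these bounds over all steps is at most $Cq\omega$.

Let $V_k$ be the $k$th U-score and let $s_k$ indicate that its label is in $S$. Given the past and $V_k$, the mean of $s_k$ is $t_k=(f(V_k)-1+\theta_A)/f(V_k)$, where $\theta_A=|A\cap S|/r$. The bounds $E|\theta_A-\theta|\le2\theta$ and $E|\theta_A-\theta|^2\le\theta/r$ give $E|\theta_A-\theta|^{3/2}\le C\theta/\sqrt r$. Splitting according to whether $f\ge1/2$, and using \eqref{soft}, we obtain
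\begin{equation}\label{tk}
\sum_kE|t_k-\theta|^{3/2}\le Cq\omega.
\end{equation}

Let $Q$ be the law of the process in which each $V_k$ is drawn uniformly, and its label and norm are then drawn from their original conditional law. Since $x\log x-x+1\le C|x-1|^{3/2}$, \eqref{soft} shows that the true law has divergence at most $Cq\omega$ from $Q$. By equivariance, the selection probability of the $k$th variable is $F_k=F_k(V_1,\dots,V_p)$. Under $Q$ the future U-scores are independent of the past. So $t_k$ is still the conditional mean of $s_k$ when all the U-scores are given, and
\[
E_Q\exp\Big(u\sum_kF_k(s_k-t_k)-u^2\sum_kt_k\Big)\le1,\qquad|u|\le1.
\]
Use the variational formula for divergence with $u=\pm\sqrt\omega$, together with $E\sum_kt_k=q$. This gives $|E\sum_kF_k(s_k-t_k)|\le Cq\sqrt\omega$. By H\"older's inequality and \eqref{tk},
\[
E\sum_kF_k|t_k-\theta|\le(E|\hat S|)^{1/3}(Cq\omega)^{2/3}.
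\]
Adding the two bounds proves the proposition. \qed

\end{document}
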